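# Protected Borrowing of External Controls for Survival Outcomes: The Minimax Detectable Effect under Strict Type I Error Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** External controls are often thought unable to raise the power of a randomized trial unless its type I error is allowed to grow under outcome drift. We show that this fails, by a power of the sample size, for the restricted mean survival time difference under covariate-dependent censoring. Consider $n$ patients per arm, $m$ external controls with drift at most $b$, and censoring and event hazards of Hölder smoothness $\alpha$ and $\beta$ in $d$ covariates. For effects of moderate heterogeneity, the smallest uniformly detectable effect is

$$n^{-1/2}+\min\Big\{n^{-\frac{\alpha+\beta}{d}},\ n^{-\frac{\alpha}{d}}\big(b+m^{-\frac{\beta}{d}}\big)+n^{-\frac{2(\alpha+\beta)}{4\beta+d}}\Big\}$$

up to a factor $n^{o(1)}$. One test attains this rate without knowing $b$, and it keeps its level under every law of the external data. The matching lower bound holds even for tests that assume the drift bound, so protection against drift costs nothing in the exponent. When $\alpha>d/4$ and $\alpha+\beta<d/2$, enough comparable external controls let the test reach the semiparametric power envelope at root-$n$ alternatives. Every valid trial-only test has trivial worst-case power there.

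## 1 Introduction

Trials with survival endpoints are slow and expensive, while registries and earlier studies hold large numbers of untreated patients. These patients may differ from the trial population in ways that baseline covariates do not explain. A confirmatory analysis should therefore keep its type I error however the external controls behave. It should also gain power when they happen to be comparable.

In a regular parametric model the two goals conflict, since a drift too small to detect can still change the conclusion. Censored trials have a second difficulty. Randomization balances covariates at baseline, but it does not control who drops out. When dropout depends on several covariates in an unknown way, the bias left after adjustment can exceed the sampling error. External controls can remove much of this bias, and the trial can check that they have done so, because checking a survival model takes fewer patients than learning one. We determine how much can be gained in this way.

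## 2 Related Work

**Borrowing under Outcome Drift.** Gao et al. (2024) combine a doubly robust estimator of the restricted mean survival time (RMST) difference with a penalized selection of comparable external subjects. Their guarantee relies on consistent selection and on product-rate conditions for the nuisance estimates. They name two open directions: stronger type I error control, and borrowing information without accepting or rejecting whole subjects. Zhu et al. (2024) obtain exact randomization tests of the sharp null. Yao and Yin (2026) study estimation risk under local drift. Prognostic score adjustment is valid under any drift and gains a constant factor (Schuler et al., 2022). Zhou et al. (2026) extend it to survival outcomes when censoring is independent of the event time within each arm.

**Limits on Borrowing.** Kopp-Schneider et al. (2020) rule out power gains under strict type I error control when a uniformly most powerful test exists. Chen et al. (2021) prove a related limit for scalar confidence intervals. You et al. (2026) find constant-factor gains for confidence balls of growing dimension. In these settings the trusted study already supplies an essentially unbiased estimate.

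**Functionals at Low Smoothness.** Robins et al. (2008, 2009) identified the threshold $\alpha+\beta=d/2$ for a mean with missing data. Aronow and Lopatto (2026) and Hou and Li (2026) show that a rough covariate density slows the estimation of related functionals. We claim no novelty for the trial-only exponent, although we prove it for our model.

Our tools have several sources:

- augmented censoring weights (Robins and Rotnitzky, 1992) and the imputation of Buckley and James (1979);
- local least-squares hazard estimates (Aalen, 1989; Li and Doss, 1995);
- undersmoothed nuisance fits on separate samples (Newey and Robins, 2018);
- quadratic and multiscale goodness-of-fit statistics (Ingster, 1987; Do Ba et al., 2011);
- moment matching for lower bounds (Lepski et al., 1999).

Closest in spirit are Robins and van der Vaart (2006), who build confidence balls by estimating the error of a preliminary fit, and Liu et al. (2020), who test for bias in doubly robust estimators.

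**Our Contributions.** We find the minimax detectable RMST difference, up to subpolynomial factors, for every trial size, external sample size, drift, effect heterogeneity and smoothness (Theorem 2). The test that attains it selects no subjects and needs no separation between comparable and drifted controls. Its level holds for every external law (Theorem 1). In one regime it also attains the optimal constant (Theorem 3). The main new lower bound is a two-scale construction. It shows that a perfectly comparable external sample of size $m$ behaves like an infinite sample with drift $m^{-\beta/d}$.

## 3 Methodology

### 3.1 Notation, Assumptions and Identification

Rescale the RMST horizon to $1$. A subject has covariates $X\in[0,1]^d$, event time $T$ and censoring time $C$. We observe $O=(X,Y,\Delta)$, where $Y=\min(T,C,1)$ and $\Delta=\mathbf 1\{T\le\min(C,1)\}$. The data are three independent i.i.d. samples: $n$ treated patients from $P_1$, $n$ concurrent controls from $P_0$, and $m\ge0$ external controls from $Q$.

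Fix $\alpha,\beta>0$, $L\ge30$, a level $\eta\in(0,1/2)$ and $\kappa\in(0,\alpha/d)$. Let $\|\cdot\|_s$ be the usual Hölder norm of order $s$, which involves derivatives up to order $\lceil s\rceil-1$. Call a law *regular* if:

- $X$ has a density $f$ with $1/L\le f\le L$;
- $T\perp C\mid X$;
- the event and censoring hazards $\lambda(t\mid x)$ and $\gamma(t\mid x)$ exist on $[0,1]$ and are at most $L$;
- $\sup_t\|\lambda(t\mid\cdot)\|_\beta\le L$.

**Assumption 1 (Trial).** $P_0$ and $P_1$ are regular, share the density $f$, and satisfy $\sup_t\|\gamma_a(t\mid\cdot)\|_\alpha\le L$ for $a=0,1$.

**Assumption 2 (External controls, used for power only).** $Q$ is regular.

No smoothness is required in time, of the covariate densities, or of the external censoring hazard. The external covariate density may differ from $f$.

For a regular law, let $S$ and $G$ be the conditional survival functions of $T$ and $C$. Put $W=1/G$ and $w=\partial_tW=\gamma W$. The restricted mean residual life is

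$$r(t,x)=\int_t^1\frac{S(u\mid x)}{S(t\mid x)}\,du .$$

Write $r_1,r_0,r_E$ for its versions under $P_1,P_0,Q$. The RMST difference is

$$\theta=\int\{r_1(0,x)-r_0(0,x)\}f(x)\,dx .$$

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(dt\,dx)$. The *outcome drift* is $\|r_0-r_E\|$. It vanishes under the comparability assumption of Gao et al. (2024).

We test $H_0:\theta\le0$, and distinguish two kinds of level-$\eta$ test.

- A *protected* test has level $\eta$ under Assumption 1 and **every** law $Q$ of $O$, regular or not.
- A *$b$-trusting* test need have level $\eta$ only under Assumptions 1 and 2 with $\|r_0-r_E\|\le b$.

For $b,b'\in[0,1]$, let $\mathcal A(\delta,b,b')$ be the set of triples $(P_1,P_0,Q)$ that satisfy both assumptions and

$$\theta\ge\delta,\qquad \|r_0-r_E\|\le b,\qquad \|r_1-r_0\|\le b'+n^{\kappa}\theta .$$

The main case is $b'=0$. It allows conditional effects up to $n^\kappa$ times the average effect, including delayed effects and crossing hazards. Taking $b'=1$ removes the restriction.

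Constants in $c$, $C$, $\lesssim$ and $\asymp$ depend only on $(\alpha,\beta,d,L,\eta,\kappa)$, as does the threshold in "for large $n$". We write $z_\eta=\Phi^{-1}(1-\eta)$.

Take a bounded working function $\tilde r$ with $\tilde r(1,\cdot)=0$. Take also a working weight $\tilde W(\cdot\mid x)$ of uniformly bounded variation with $\tilde W(0\mid x)=1$. Define

$$\xi(s;\tilde r)=\mathbf 1(Y>s)\{Y-s+(1-\Delta)\tilde r(Y,X)-\tilde r(s,X)\},$$

$$\psi(O;\tilde r,\tilde W)=\xi(0;\tilde r)+\int_{(0,1]}\xi(s;\tilde r)\,\tilde W(ds\mid X).$$

The pseudo-outcome $\xi(s;\tilde r)$ compares a subject's imputed remaining life at time $s$ with its prediction. Put $u_{\tilde r}(s,x)=f(x)\,\mathbb E\{\xi(s;\tilde r)\mid X=x\}$.

**Lemma 1.** *Under a regular law, $\|u_{\tilde r}\|\asymp\|r-\tilde r\|$, and*

$$\mathbb E\,\psi(O;\tilde r,\tilde W)=\int(r-\tilde r)(0,x)f(x)\,dx+\iint u_{\tilde r}(s,x)\,(\tilde W-W)(ds\mid x)\,dx. \tag{1}$$

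If both arms use the same $\tilde r$, the first terms of (1) differ by exactly $\theta$, whatever $\tilde r$ is. Drift therefore enters only through the last term.

### 3.2 Local Product-Limit Estimation

Given a sample of size $M$, put $N=\lceil\log^2M\rceil$. Let $h$ be the smallest number of the form $2^{-j}$ with $Mh^d\ge2LN$. Divide $[0,1]^d$ into cubes of side $h$, and retain the first $N$ observations in each cube.

Fix a cube and rescale it to the unit cube. Let $p(x)$ list the monomials of degree less than $\max(\alpha,\beta)$ in these local coordinates. Put

$$\Gamma(t)=\frac1N\sum_i\mathbf 1(Y_i\ge t)\,p(X_i)p(X_i)^\top .$$

Let $c_*$ be $L^{-2}e^{-2L}/2$ times the smallest eigenvalue of $\int pp^\top$ over the unit cube. Let $I(t)=1$ if the cube has at least $N$ observations and the smallest eigenvalue of $\Gamma(t)$ is at least $c_*$. Otherwise let $I(t)=0$.

Let $N_i^T$ and $N_i^C$ count subject $i$'s observed event and censoring before time $1$. Define

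$$\hat A^{\bullet}(dt\mid x)=\frac{I(t)}{N}\,p(x)^\top\Gamma(t)^{-1}\sum_ip(X_i)\,dN_i^{\bullet}(t),\qquad\bullet\in\{T,C\},$$

$$\hat r(t,x)=\int_t^1\prod_{t<s\le u}\{1-\hat A^T(ds\mid x)\}\,du,\qquad \hat W(t\mid x)=\prod_{0<s\le t}\{1+\hat A^C(ds\mid x)\}.$$

For any data, $\hat A^\bullet(\cdot\mid x)$ has total variation at most $C$. Hence $|\hat r|$ and the total variation of $\hat W(\cdot\mid x)$ are also bounded by a constant.

Let $\Pi_j$ be the orthogonal projection, acting on $x$, onto piecewise polynomials of degree less than $\max(\alpha,\beta)$ on dyadic cubes of side $2^{-j}$. Write $\Pi_j(x,x')$ for its kernel.

**Lemma 2.** *Let the sample come from a regular law, with $M$ large. Uniformly in $(t,x)$:*

*(a) $|\mathbb E\hat r-r|\lesssim h^\beta$ and $\mathbb E(\hat r-r)^2\lesssim1/N$.*

*If also $\sup_t\|\gamma(t\mid\cdot)\|_\alpha\le L$, then:*

*(b) $\mathbb E\{\int g(s)\,(\hat W-W)(ds\mid x)\}^2\lesssim1/N$ for every fixed $g$ with $|g|\le1$.*

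*(c) $\mathbb E\hat W(ds\mid x)=(w+e)(s,x)\,ds$, where $\|e\|\lesssim h^\alpha$ and $\|e-\Pi_je\|\lesssim2^{-j\alpha}$ whenever $2^{-j}\le h$.*

By part (c), drift at resolution $2^{-j}$ contributes to the bias in (1) with a weight of order at most $2^{-j\alpha}$. This discount offsets the difficulty of detecting drift at fine resolutions.

### 3.3 Protected Borrowing with a Multiscale Drift Bound

**Algorithm 1 (Protected lower confidence limit for $\theta$).**

*Preparation.* In each arm, set aside two folds of size $\lfloor n/\log n\rfloor$. Index the remaining $n'$ subjects of arm $a$ as $O_{ai}$.

*Step 1: trial-only limit.* In arm $a$, fit $\hat W_a$ on the first fold and $\hat r_a$ on the second. Write $h=2^{-j_0}$ for the cube side. Let $\hat\theta^{\rm tr}$ be the difference between the arm means of $\hat r_a(0,X_{ai})+\psi(O_{ai};\hat r_a,\hat W_a)$. Put

$$\underline\theta^{\rm tr}=\hat\theta^{\rm tr}-(h^{d/2}+h^{\alpha+\beta})\log n .$$

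Continue only if $\alpha+\beta<d/2$, $\beta<d/4$ and $m\ge n\log^2n$. Otherwise output $\underline\theta=\underline\theta^{\rm tr}$.

*Step 2: integrative estimate.* Keep at most $n^{d/\beta}$ external subjects and split them into equal halves. Fit $\hat r^{(1)}$ and $\hat r^{(2)}$ on the halves, with cube side $h_E$. Let $\hat\theta$ and $\hat\sigma^2$ be the sample mean and variance of

$$\psi(O_{1i};\hat r^{(1)},\hat W_1)-\psi(O_{0i};\hat r^{(1)},\hat W_0),\qquad i\le n'.$$

*Step 3: drift bound.* Let $J$ be the smallest integer with $2^J\ge n^{2/(4\beta+d)}$. Split each arm into equal halves. Let $\hat u^{(l)}_{aj}(s,x)$ be the mean of $\xi_i(s;\hat r^{(l)})\Pi_j(X_i,x)$ over half $l$ of arm $a$. With $y_+=\max(y,0)$, compute

$$\hat D_{aj}=\big\langle\hat u^{(1)}_{aj},\hat u^{(2)}_{aj}\big\rangle_+^{1/2},\qquad \hat H=\big\langle\hat r^{(1)}-\Pi_J\hat r^{(1)},\ \hat r^{(2)}-\Pi_J\hat r^{(2)}\big\rangle_+^{1/2}.$$

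Put $\omega_n=2^{-J\alpha}+h^{d/2}$ and

$$\hat B_a=\sum_{j=j_0}^J2^{-j\alpha}\hat D_{aj}+\omega_n(\hat D_{aJ}+\hat H),$$

$$c_n=n^{-1/2}\sum_{j=j_0}^J2^{j(d/4-\alpha)}+\omega_n(2^{-J\beta}+h_E^\beta)+h_E^{d/2}.$$

*Step 4: output.* With $\eta_n=\eta-(\log n)^{-1/4}$, put

$$\underline\theta^{\rm ext}=\hat\theta-\frac{z_{\eta_n}\hat\sigma+n^{-1/10}}{\sqrt{n'}}-(\hat B_0+\hat B_1+2c_n)\log n .$$

Output $\underline\theta=\max(\underline\theta^{\rm tr},\underline\theta^{\rm ext})$.

The test rejects $H_0$ when $\underline\theta>0$. The statistic $\hat D_{aj}$ measures how poorly the external fit predicts arm $a$ at resolution $2^{-j}$. The statistic $\hat H$ guards against an external law that is rougher than Assumption 2 allows.

Define, with $0^{-\beta/d}=\infty$,

$$R(n,m,b)=n^{-1/2}+\min\Big\{n^{-\frac{\alpha+\beta}{d}},\ n^{-\frac{\alpha}{d}}\big(b+m^{-\frac{\beta}{d}}\big)+n^{-\frac{2(\alpha+\beta)}{4\beta+d}}\Big\}.$$

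**Theorem 1.** *Under Assumption 1, the following hold for large $n$ and all $m$.*

*(a) For every law $Q$, $\ P(\underline\theta\le\theta)\ge1-\eta$.*

*(b) If Assumption 2 also holds and $b_a=\|r_a-r_E\|$, then*

$$\mathbb E(\theta-\underline\theta)_+\le(\log n)^C\,R(n,m,b_0+b_1).$$

Part (a) says that the test is protected. The proof is in Appendix A.3.

### 3.4 The Minimax Detectable Effect

**Theorem 2.** *There is a constant $C$ such that the following hold as $n\to\infty$, uniformly in $m\ge0$ and $b,b'\in[0,1]$.*

*(a) If $\delta\ge(\log n)^C R(n,m,b+b')$, the protected test of Algorithm 1 has power $1-o(1)$ uniformly over $\mathcal A(\delta,b,b')$.*

*(b) If $0<\delta\le e^{-C\sqrt{\log n}}R(n,m,b+b')$, every $b$-trusting test has power at most $\eta+o(1)$ at some member of $\mathcal A(\delta,b,b')$.*

The proof is in Appendix A.4. Setting $m=0$ in (b) gives the limit for all tests that ignore the external data. Setting $b=0$ shows that an analyst who knows the controls to be exactly comparable cannot improve on the exponent of Algorithm 1.

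Theorem 2 is consistent with Kopp-Schneider et al. (2020). For a fixed $Q$, a protected test is a randomized trial-only test, so it cannot exceed the trial's power envelope at any one alternative. At low smoothness, however, no single trial-only test comes near that envelope for all event hazards. The external data indicate which test to use. The next theorem shows that they can close the gap completely.

**Theorem 3.** *Let $\alpha>d/4$ and $\alpha+\beta<d/2$. Put $\sigma^2=\sum_a\operatorname{var}_{P_a}\psi(O;r_a,W_a)$.*

*(a) Fix $\varepsilon>0$. Consider the laws satisfying Assumptions 1 and 2 with $\theta\ge0$, $\sigma\ge\varepsilon$ and*

$$b_0+b_1+m^{-\beta/d}\le n^{\alpha/d-1/2-\varepsilon}.$$

*Uniformly over them, Algorithm 1 has power at least $\Phi(\sqrt n\,\theta/\sigma-z_\eta)-o(1)$.*

*(b) Fix $Q$, and fix trial laws satisfying Assumption 1 with $\lambda_1=\lambda_0=\lambda$, $\sup_t\|\lambda(t\mid\cdot)\|_\beta<L$ and $\sigma>0$. Replace $\lambda_1$ by $\lambda(1+g/\sqrt n)$, where $\sup_t\|g(t,\cdot)\|_\beta<\infty$, and suppose $\sqrt n\,\theta\to\theta_*>0$. Then every protected test has power at most $\Phi(\theta_*/\sigma-z_\eta)+o(1)$.*

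Part (a) tolerates drift that is polynomially larger than the effect being detected. The proof is in Appendix A.5.

The lower bound in Theorem 2 uses rough covariate densities and slowly growing heterogeneity. When $\alpha>\beta$, a polynomial gain remains without either feature.

**Theorem 4.** *Let $\alpha+\beta<d/2$ and $0<\delta_n=o(n^{-2(\alpha+\beta)/(2\alpha+2\beta+d)})$. Consider any trial-only test with level $\eta$ under Assumption 1 when $f\equiv1$. Its power is at most $\eta+o(1)$ at some trial law satisfying Assumption 1 with $f\equiv1$, $\theta\ge\delta_n$ and $\sup|r_1-r_0|\le C\theta$.*

If $\alpha>\beta$ and $m\ge n^{d/(2\beta)}$, then $R(n,m,0)$ is polynomially smaller than this threshold. The proof, in Appendix A.6, adapts the construction of Robins et al. (2009).

## 4 Consequences for Trial Size

The table evaluates Theorem 2 at $b=b'=0$. It uses $s=\alpha+\beta$ and omits factors $n^{o(1)}$.

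| Smoothness | Trial only | With external controls | External sample needed |
|---|---|---|---|
| $s\ge d/2$ | $n^{-1/2}$ | $n^{-1/2}$ | none |
| $s<d/2,\ \beta\ge d/4$ | $n^{-s/d}$ | $n^{-s/d}$ | none |
| $\alpha<d/4,\ \beta<d/4$ | $n^{-s/d}$ | $n^{-2s/(4\beta+d)}$ | $n^{\{2ds/(4\beta+d)-\alpha\}/\beta}$ |
| $s<d/2,\ \alpha\ge d/4$ | $n^{-s/d}$ | $n^{-1/2}$ | $n^{(d/2-\alpha)/\beta}$ |

External controls improve the exponent exactly when $\alpha+\beta<d/2$ and $\beta<d/4$. In that region, any external sample polynomially larger than the trial gives some improvement.

For example, take Lipschitz hazards in eight covariates. Detecting an effect $\delta$ from the trial alone requires about $\delta^{-4}$ patients per arm. With $n^{5/3}$ comparable external controls, about $\delta^{-3}$ patients suffice. The level is preserved if the external controls turn out not to be comparable.

## 5 Discussion

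Comparability of external controls can improve the detection rate polynomially, yet assuming it in advance improves no exponent. The reason is that the treated arm must be checked against the external model in any case. Checking the concurrent controls as well costs no more.

The result has several limits. The upper and lower bounds differ by a factor $e^{O(\sqrt{\log n})}$. Trusting the external controls can still improve constants, which is the gain that Gao et al. (2024) pursue. The smoothness bounds must be specified in advance. We have not optimized constants or run simulations, and Algorithm 1 would need calibration before use at ordinary trial sizes. Equal arm sizes are only a convenience in Theorem 2, since any fixed allocation ratio gives the same rates.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Condition on $X=x$. Let $M^T$ be the event martingale of one subject. Since $\partial_tr=\lambda r-1$, direct integration gives

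$$\xi(s;r)=-\int_{(s,1]}r\,dM^T,\qquad\psi(O;r,W)=-\int_0^1Wr\,dM^T. \tag{2}$$

Thus $\xi(s;r)$ has mean zero. Put $\zeta=r-\tilde r$ and $v=u_{\tilde r}/f$. Observed censoring has subdensity $\gamma SG$, and $\zeta(1)=0$. Hence

$$v(s)=(\mathcal K_x\zeta)(s):=(SG\zeta)(s)-\int_s^1\gamma SG\zeta\,dt .$$

Using $WG=1$, $w=\gamma W$ and Fubini's theorem, we obtain

$$S(s)\zeta(s)=W(s)v(s)+\int_s^1wv\,dt. \tag{3}$$

So $\mathcal K_x$ and its inverse are bounded on $L_2[0,1]$, uniformly in $x$. This gives the norm equivalence.

At $s=0$, (3) reads $\zeta(0)=v(0)+\int v\,dW$. Also $\mathbb E(\psi\mid X=x)=v(0)+\int v\,d\tilde W$. Subtract the two and integrate against $f$ to get (1). ∎

### A.2 Proof of Lemma 2

Fix a cube. Its count is binomial with mean at least $2N$. Given that the count is at least $N$, the retained observations are i.i.d. Their covariate density in local coordinates is at least $L^{-2}$, and $P(Y=1\mid X)\ge e^{-2L}$. The mean of $\Gamma(1)$ therefore has smallest eigenvalue at least $2c_*$. Since $\Gamma(t)\succeq\Gamma(1)$, the Chernoff and Hoeffding inequalities give

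$$P\{I(t)=0\text{ for some }t\}\le Ce^{-cN}.$$

This is smaller than any fixed power of $h$.

Work in the filtration that contains all covariates at time $0$. Then $\hat A^T(dt\mid x)=\tilde\lambda(t,x)\,dt+d\mathcal M(t)$, where $\mathcal M$ is a martingale with predictable variation $O(1/N)$. Here $\tilde\lambda(t,\cdot)$ is $I(t)$ times the least-squares polynomial fit of $\lambda(t\mid\cdot)$ over the subjects at risk. The fit reproduces the Taylor polynomial of $\lambda(t\mid\cdot)$. So $|\tilde\lambda-\lambda|\lesssim h^\beta$ when $I(t)=1$. Define $\tilde\gamma$ from $\hat A^C$ in the same way.

(a) Let $\hat S(t,u)$ be the product in the definition of $\hat r$, and let $S(t,u)=S(u)/S(t)$. Integration by parts gives the Duhamel identity

$$\frac{\hat S(t,u)}{S(t,u)}-1=-\int_{(t,u]}\frac{\hat S(t,s-)}{S(t,s)}\{d\mathcal M(s)+(\tilde\lambda-\lambda)\,ds\}.$$

The integrand is bounded and predictable. The right side thus has mean $O(h^\beta)$ and second moment $O(1/N+h^{2\beta})=O(1/N)$. Integrate over $u$.

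(b) The same argument gives $\mathbb E\{\hat W(t\mid x)-W(t\mid x)\}^2\lesssim1/N$. The claim then follows from

$$d(\hat W-W)=\hat W(t-)(d\hat A^C-\gamma\,dt)+(\hat W-W)\gamma\,dt .$$

(c) Let $|g|_*$ be the $\alpha$-Hölder norm of $g$ on the cube, in local coordinates. It satisfies $|gg'|_*\le C|g|_*|g'|_*$.

The function $\hat W(t-\mid\cdot)$ is a product of at most $N$ factors $1+q_i$ with $|q_i|_*\lesssim1/N$. Each factor multiplies the norm by at most $1+C/N$, so $|\hat W(t-\mid\cdot)|_*\lesssim1$. When $I(t)=1$, the Taylor remainder of $\gamma(t\mid\cdot)$ and its least-squares fit both have norm $O(h^\alpha)$. Therefore

$$k(t,x)=\mathbb E\{\hat W(t-\mid x)(\tilde\gamma-\gamma)(t,x)\}$$

satisfies $|k(t,\cdot)|_*\lesssim h^\alpha$.

The mean $\bar W=\mathbb E\hat W$ solves $\partial_t\bar W=\gamma\bar W+k$ with $\bar W(0)=1$. Hence

$$e(t)=k(t)+\gamma(t)W(t)\int_0^tG(s)k(s)\,ds ,$$

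and $|e(t,\cdot)|_*\lesssim h^\alpha$. On a subcube of side $2^{-j}$, Taylor approximation of $e(t,\cdot)$ has error $O\{h^\alpha(2^{-j}/h)^\alpha\}=O(2^{-j\alpha})$. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Preliminaries

**Lemma 3.** *Take an i.i.d. sample from any law. For each cube $c$, let $F_c$ be a bounded function of its first $N$ observations, equal to a constant if it has fewer. Then $\operatorname{var}(\sum_cF_c)\le2\sum_c\operatorname{var}F_c$.*

*Proof.* Let $I_c$ indicate that cube $c$ has at least $N$ observations. Given all cube memberships, the $F_c$ are independent, with means of the form $x_c+y_cI_c$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so distinct $I_c$ have nonpositive covariance. Splitting the sum by the sign of $y_c$ gives $\operatorname{var}(\sum y_cI_c)\le2\sum y_c^2\operatorname{var}I_c$. Add the expected conditional variances. ∎

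Here is how we use it. Let $\hat g(s,x)$ be bounded by a constant and determined by the retained observations in the cube of $x$. Let $\mu(ds\mid x)$ be a fixed signed kernel with total variation $|\mu|(x)$. Lemma 3 and the Cauchy–Schwarz inequality give, for cubes of side $h$,

$$\operatorname{var}\iint\hat g(s,x)\,\mu(ds\mid x)\,dx\lesssim h^d\int|\mu|(x)^2\,dx. \tag{4}$$

This applies to $\hat g=\hat r$ and to $\hat g=u_{\hat r}$, under any law of the fitting sample.

**Lemma 4.** *Let $U_1,U_2$ be i.i.d. in a Hilbert space, with mean $u$ and covariance operator $\Sigma$. Then*

$$\mathbb E\big|\langle U_1,U_2\rangle_+^{1/2}-\|u\|\big|\le2(\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma)^{1/4}.$$

*Proof.* Put $y=(\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma)^{1/2}$ and $Z=\langle U_1,U_2\rangle-\|u\|^2$. Then

$$\mathbb EZ^2=2\langle u,\Sigma u\rangle+\operatorname{tr}\Sigma^2\le2y\|u\|^2+y^2 .$$

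The error is at most $|Z|/\|u\|$, and also at most $|Z|^{1/2}$. Use the first bound if $\|u\|^2\ge y$ and the second otherwise. ∎

**Lemma 5.** *Under Assumption 1, for either arm, every working function $\tilde r$ and all large $J$,*

$$\|u_{\tilde r}\|\lesssim\|\Pi_Ju_{\tilde r}\|+\|\tilde r-\Pi_J\tilde r\|+2^{-J\beta}.$$

*Proof.* Use $\zeta$, $v$ and $\mathcal K_x$ from Appendix A.1. With $\iota=\min(\alpha,\beta,1)$, we have $\|\mathcal K_x-\mathcal K_{x'}\|_{\rm op}\lesssim|x-x'|^\iota$.

On each cube of side $2^{-J}$ with center $x_c$, put $v_J(\cdot,x)=\mathcal K_{x_c}\{(\Pi_J\zeta)(\cdot,x)\}$. Then $v_J$ lies in the range of $\Pi_J$. Since $\|\zeta\|\lesssim\|v\|$ and $\sup_t\|r(t,\cdot)\|_\beta\lesssim1$,

$$\|v-v_J\|\lesssim2^{-J\iota}\|v\|+\|\tilde r-\Pi_J\tilde r\|+2^{-J\beta}. \tag{5}$$

Next,

$$L^{-1}\|v_J\|^2\le\langle fv_J,v_J\rangle=\langle\Pi_Ju_{\tilde r},v_J\rangle+\langle f(v_J-v),v_J\rangle .$$

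Thus $\|v\|\le L\|\Pi_Ju_{\tilde r}\|+(1+L^2)\|v-v_J\|$. Insert (5), and absorb the term $2^{-J\iota}\|v\|$ into the left side. ∎

#### A.3.2 The Remainder

Fix an arm and drop its index. Let $\hat r$ be a fit with cube side $h'$, from a sample of any law that is independent of $\hat W$. Put $\bar r=\mathbb E\hat r$ and $u=u_{\bar r}$. The map $\tilde r\mapsto u_{\tilde r}$ is affine, so $\mathbb Eu_{\hat r}=u$. The last term of (1) is

$$\mathrm{Rem}=\langle u,e\rangle+\iint u\,d(\hat W-\mathbb E\hat W)\,dx+\iint(u_{\hat r}-u)\,d(\hat W-W)\,dx .$$

Given $\hat W$, the third term is centered, and (4) bounds its variance by $C(h')^d$.

For the second term, the variation measure $|d\hat W|$ has bounded mass and expectation at most $C\,ds$. By Cauchy–Schwarz, each cube $c$ satisfies

$$\mathbb E\Big(\int_c\int u\,d\hat W\,dx\Big)^2\lesssim h^d\int_c\int u^2\,ds\,dx .$$

Lemma 3 then bounds the variance of the second term by $Ch^d\|u\|^2$. Hence

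$$\mathbb E|\mathrm{Rem}|\lesssim|\langle u,e\rangle|+h^{d/2}\|u\|+(h')^{d/2}. \tag{6}$$

In Step 1 we have $h'=h$ and $h^d\asymp\log^3n/n$. Lemmas 1 and 2 give $\|u\|\lesssim h^\beta$ and $\|e\|\lesssim h^\alpha$. The sampling error of the evaluation means is $O(n^{-1/2})$. So

$$\mathbb E|\hat\theta^{\rm tr}-\theta|\lesssim h^{d/2}+h^{\alpha+\beta}.$$

It follows that

$$P(\underline\theta^{\rm tr}>\theta)\lesssim\frac1{\log n},\qquad \mathbb E(\theta-\underline\theta^{\rm tr})_+\le(\log n)^C\big(n^{-1/2}+n^{-(\alpha+\beta)/d}\big). \tag{7}$$

If the algorithm stops after Step 1, the last bound is within a power of $\log n$ of $R$, and the theorem follows. We assume from now on that it continues. Then $h_E^d\lesssim1/n$, $J\ge j_0$ and $\omega_n\lesssim h^\alpha$.

#### A.3.3 Coverage under an Arbitrary External Law

Let $Q$ be any law, and take $\hat r=\hat r^{(1)}$. Define

$$D_j=\|\Pi_ju\|,\qquad H=\|\bar r-\Pi_J\bar r\|,\qquad B=\sum_{j=j_0}^J2^{-j\alpha}D_j+\omega_n(D_J+H).$$

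The projections are nested, so

$$\langle u,e\rangle=\langle\Pi_{j_0}u,e\rangle+\sum_{j=j_0+1}^J\langle\Pi_ju,(\Pi_j-\Pi_{j-1})e\rangle+\langle u,e-\Pi_Je\rangle .$$

By Lemma 2(c), $|\langle u,e\rangle|\lesssim\sum_j2^{-j\alpha}D_j+2^{-J\alpha}\|u\|$. Combining this with (6) and Lemma 5 gives

$$\mathbb E|\mathrm{Rem}|\lesssim B+c_n. \tag{8}$$

We next compare $\hat B$ with $B$. For a fixed kernel $\mu$, consider the half-sample mean of $\int\xi_i(s;\hat r^{(l)})\,\mu(ds\mid X_i)$. Condition on the external fit and apply (4) to the conditional mean. This shows that its variance is at most

$$C(n^{-1}+h_E^d)\int|\mu|^2dx\lesssim n^{-1}\int|\mu|^2dx .$$

The elements $\hat u_j^{(1)}$ and $\hat u_j^{(2)}$ are i.i.d. with mean $\Pi_ju$. Let $\Sigma$ be their covariance operator. Two choices of $\mu$ control it.

- Taking $\mu=(\Pi_jg)(s,x)\,ds$ for $g\in L_2$ gives $\|\Sigma\|_{\rm op}\lesssim1/n$.
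- Take $\mu$ to be a point mass at $s$ times one of the $O(2^{jd})$ orthonormal basis functions for $\Pi_j$. Summing over the basis and integrating over $s$ gives $\operatorname{tr}\Sigma\lesssim2^{jd}/n$.

Lemma 4 now yields $\mathbb E|\hat D_j-D_j|\lesssim2^{jd/4}n^{-1/2}$. At $j=J$ this is of order $2^{-J\beta}$.

The covariance of $\hat r^{(l)}-\Pi_J\hat r^{(l)}$ has bounded trace. By (4), its operator norm is $O(h_E^d)$. So Lemma 4 gives $\mathbb E|\hat H-H|\lesssim h_E^{d/4}\le h_E^\beta$, since $\beta<d/4$. Altogether,

$$\mathbb E|\hat B-B|\lesssim c_n. \tag{9}$$

Apply Markov's inequality to (8) and (9). Outside an event of probability $C(\log n)^{-1/2}$,

$$|\mathrm{Rem}|\le\tfrac12\sqrt{\log n}\,(B+c_n)\quad\text{and}\quad B\le\hat B+\sqrt{\log n}\,c_n .$$

These two bounds imply $|\mathrm{Rem}|\le(\hat B+c_n)\log n$.

Given the fits, the differences in Step 2 are bounded and i.i.d. By Lemma 1 and the common density $f$, their mean is $\theta+\mathrm{Rem}_1-\mathrm{Rem}_0$. Let $\tilde\sigma^2$ be their conditional variance. Since $\mathbb E|\hat\sigma^2-\tilde\sigma^2|\lesssim n^{-1/2}$, we have $|\hat\sigma-\tilde\sigma|\le n^{-1/8}$ except with probability $Cn^{-1/4}$. In that case, for large $n$,

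$$z_{\eta_n}\hat\sigma+n^{-1/10}\ge z_{\eta_n}\tilde\sigma+n^{-1/8}.$$

The centered sample mean exceeds $(z_{\eta_n}\tilde\sigma+n^{-1/8})/\sqrt{n'}$ with conditional probability at most $\eta_n+Cn^{-1/4}$. This follows from Chebyshev's inequality if $\tilde\sigma\le n^{-1/4}$, and from the Berry–Esseen theorem otherwise.

Adding the failure probabilities, including that in (7), gives

$$P(\underline\theta>\theta)\le\eta_n+C(\log n)^{-1/2}\le\eta$$

for large $n$. No constant depended on $Q$ or $m$. This proves (a).

#### A.3.4 Precision under a Regular External Law

Under Assumption 2, Lemma 2(a) gives $|\bar r-r_E|\lesssim h_E^\beta$. In arm $a$ we thus have $D_j\le\|u\|\lesssim b_a+h_E^\beta$, and also $H\lesssim2^{-J\beta}+h_E^\beta$. Therefore

$$B_a+c_n\lesssim h^\alpha(b_a+h_E^\beta)+n^{-1/2}\sum_{j=j_0}^J2^{j(d/4-\alpha)}+h^{d/2}2^{-J\beta}+h_E^{d/2}. \tag{10}$$

The second term is at most $C\log n\,\{n^{-1/2}+n^{-2(\alpha+\beta)/(4\beta+d)}\}$. Also $h_E^\beta\le(\log n)^C(m^{-\beta/d}+n^{-1})$. By (8) and (9),

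$$\mathbb E(\theta-\underline\theta^{\rm ext})_+\lesssim n^{-1/2}+(B_0+B_1+c_n)\log n .$$

Since $\underline\theta$ is the larger of the two limits, we may take the smaller of this bound and (7). This proves (b). ∎

### A.4 Proof of Theorem 2

#### A.4.1 Upper Bound

On $\mathcal A(\delta,b,b')$ we have $b_0+b_1\le2b+b'+n^\kappa\theta$. By Markov's inequality and Theorem 1(b),

$$P(\underline\theta\le0)\le\frac{\mathbb E(\theta-\underline\theta)_+}{\theta}\le(\log n)^{C}\Big\{\frac{2R(n,m,b+b')}{\delta}+n^{\kappa-\alpha/d}\Big\}.$$

This tends to zero once the exponent of $\log n$ in Theorem 2 exceeds that in Theorem 1.

#### A.4.2 A Submodel for the Lower Bound

It suffices to construct two priors whose mixture laws for the data are within $o(1)$ in total variation. With probability $1-o(1)$, one prior must lie in $\mathcal A(\delta,b,b')$. The other must, with the same probability, satisfy both assumptions and have $\theta\le0$ and drift at most $b$.

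Given functions $\chi$ and $\nu$ of $x$, both bounded by $1/4$ in absolute value, define a law as follows.

- A subject escapes censoring with probability $1/\{2(1+\chi)\}$. Otherwise $C$ is uniform on $[0,1/2]$.
- A subject survives to time $1$ with probability $1/2+\nu$. Otherwise $T$ is uniform on $[1/2,1]$.

The two hazards are smooth functions of $\chi$ and $\nu$ respectively, uniformly in $t$, and are at most $2$ when $\chi=\nu=0$. The Hölder conditions therefore hold when $\|\chi\|_\alpha$ and $\|\nu\|_\beta$ are small. Moreover, $r$ is Lipschitz in $\nu$, and $r(0,x)=7/8+\nu(x)/4$.

Each subject has one of three marks: censored, event or survived. Given the mark, the observed time has a known law and carries no information.

Only one trial arm will be censored, and the external controls will be uncensored. We specify unnormalized covariate densities $f=g(1+\chi)$ and $f_E$, with values in $[1/10,3]$. After normalization they lie in $[1/L,L]$.

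To avoid normalizing constants, we pass to a more informative experiment. Draw $60n$ uniform locations for each arm and $60(n+m)$ for the external source. Keep each location with probability $f/4$ or $f_E/4$, and give it a mark. Rejected locations are also observed and receive a fourth mark. Except with probability $Ce^{-cn}$, the kept points supply the required samples from the normalized laws. In this experiment the locations have the same law under every prior.

In the censored arm, the probabilities of the three marks are $1/4$ times

$$g/2+g\chi,\qquad g/4-g\nu/2,\qquad g/4+g\nu/2 .$$

In an uncensored sample they are $1/4$ times $f/2\mp f\nu$. We use two configurations.

**Configuration I.** The control arm is censored, and $\nu_1=\nu_0/(1+\chi)$, so that $f\nu_1=g\nu_0$. All trial mark probabilities are affine in $(g,g\chi,g\nu_0)$, and

$$\theta=-\frac{\int g\chi\nu_0}{4\int f},\qquad|r_1-r_0|\lesssim|\chi\nu_0|. \tag{11}$$

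**Configuration II.** The treated arm is censored, $\nu_0=\nu_E=0$ and $f_E=1$. The drift is zero. All trial mark probabilities are affine in $(g,g\chi,g\nu_1)$, and $\theta=\int f\nu_1/(4\int f)$.

In both configurations, every possible mark has probability bounded away from zero.

#### A.4.3 Moment Matching

Put $\ell=\{\log(n+\min(m,n^{d/\beta}))\}^{1/2}$, so that $\ell\asymp\sqrt{\log n}$. Let $K$ be an even integer in $[3\ell,3\ell+2]$.

For $|q|\le1$, define a law $\mathsf G_q$ of $(U,V,Z)$. The variables $U$ and $V$ are independent uniform signs. Given them, $\Theta$ has density $(1+qUV\cos K\vartheta)/\pi$ on $[0,\pi]$. Finally $Z=1+\frac12\cos\Theta$. This law has two properties.

**(M1)** If $p$ is a polynomial of degree less than $K$, then $\mathbb E\{p(Z)\mid U,V\}$ does not depend on $(U,V,q)$. This is the orthogonality of cosines.

**(M2)** $\mathbb E(UV/Z)=q\rho$, where the Fourier series of the Poisson kernel gives

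$$\rho=\frac1\pi\int_0^\pi\frac{\cos K\vartheta}{1+\frac12\cos\vartheta}\,d\vartheta=\frac2{\sqrt3}(2-\sqrt3)^K\ge e^{-C\ell}.$$

Fix a smooth function $\varphi$ supported inside the unit cube, with $|\varphi|\le1$ and $\int\varphi=0$. Require $\varphi=1$ on some dyadic subcube, which we call the plateau. Put $I_\varphi=\int\varphi^2$.

Divide $[0,1]^d$ into $k\ge ne^\ell$ equal dyadic cubes. Each cube carries a rescaled copy of $\varphi$ and an independent draw from $\mathsf G_q$. On that cube set

$$\chi=\epsilon_C\,\varphi U/Z,\qquad\epsilon_C=c_0k^{-\alpha/d},$$

where $c_0$ is a small constant. Then $\|\chi\|_\alpha\lesssim c_0$. Likewise, smooth bumps of height at most $c_0k^{-\beta/d}$ on these cubes have $\beta$-norm $O(c_0)$.

The probability that some cube holds $K$ or more trial locations is at most

$$k\,\frac{(120n/k)^K}{K!}\lesssim ne^{-\ell(K-1)}=o(1). \tag{12}$$

The average of $UV/Z$ over the cubes is $q\rho+O_P(k^{-1/2})$, and $k^{-1/2}=o(\rho^2)$.

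#### A.4.4 The Five Terms

Up to a constant, $R(n,m,b+b')$ is at most the largest of

$$n^{-1/2},\quad n^{-\frac\alpha d}\min(b,n^{-\frac\beta d}),\quad n^{-\frac\alpha d}\min(b',n^{-\frac\beta d}),\quad\max\big(n,n^{\frac{2d}{4\beta+d}}\big)^{-\frac{\alpha+\beta}d},\quad n^{-\frac\alpha d}(n+m)^{-\frac\beta d}.$$

For each nonzero term we construct priors whose alternative has $\theta$ at least $e^{-C\ell}$ times that term.

**(i) Sampling error.** Use Configuration II with $g=1$ and $\chi=0$. Compare $\nu_1=0$ with $\nu_1=e^{-\ell}n^{-1/2}$. The total variation is $O(e^{-\ell})$.

**(ii) Outcome drift.** Use Configuration I with $k\asymp ne^\ell$ and

$$g=Z,\qquad\nu_0=\epsilon_T\varphi V/Z,\qquad\epsilon_T=c_0\min(b,k^{-\beta/d}),\qquad f_E=1,\qquad\nu_E=0 .$$

The drift is at most $b$ when $c_0$ is small.

We have $(g,g\chi,g\nu_0)=(Z,\epsilon_C\varphi U,\epsilon_T\varphi V)$. So the probability of any marks at $j$ trial locations in a cube is a polynomial in $Z$ of degree at most $j$. By (M1) and (12), the priors $q=1$ and $q=-1$ give mixtures within $o(1)$ of each other.

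By (11), $\theta$ equals $-\epsilon_T\epsilon_CI_\varphi/(4\int f)$ times the average of $UV/Z$. With probability $1-o(1)$, it is negative when $q=1$ and at least $c\epsilon_T\epsilon_C\rho$ when $q=-1$. In the latter case $\|r_1-r_0\|\lesssim\theta/\rho$, which is below $n^\kappa\theta$ for large $n$.

**(iii) Permitted heterogeneity.** Use Configuration II with $g=Z$ and $\nu_1=\bar\nu+\epsilon_T\varphi V/Z$, where $\bar\nu$ is a constant. Then

$$4\theta=\bar\nu+\frac{\epsilon_T\epsilon_CI_\varphi}{\int f}\cdot\frac1k\sum_{\rm cubes}\frac{UV}Z. \tag{13}$$

Take $\bar\nu=0$, $k\asymp ne^\ell$ and $\epsilon_T=c_0\min(b',k^{-\beta/d})$. Then $\|r_1-r_0\|\le b'$. The argument in (ii) applies, now with $q=1$ as the alternative.

**(iv) Undetectable heterogeneity.** Use the family in (iii) with $q=-1$ and

$$k\asymp e^\ell\max\big(n,n^{2d/(4\beta+d)}\big),\qquad\epsilon_T=c_0k^{-\beta/d},\qquad\bar\nu=\epsilon_T\epsilon_CI_\varphi\rho/10 .$$

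By (13), $\theta<0$ with probability $1-o(1)$. This is the null prior. The alternative prior is the same except that $\nu_1=\bar\nu$. It has $\theta=\bar\nu/4$ and $\|r_1-r_0\|\lesssim\theta$.

Consider a cube with $j<K$ trial locations. Hold $\bar\nu$ fixed, and expand the null probability of the marks in powers of $\epsilon_T$.

- The constant term is the probability under the alternative.
- The linear term is a multiple of $\mathbb E\{Vp(Z,U)\}$, with $p$ of degree less than $K$ in $Z$. It vanishes by (M1).
- The remaining terms total at most $C^j\epsilon_T^2\mathbf 1(j\ge2)$.

There are at most $4^j$ mark patterns, each of probability at least $C^{-j}$. So the squared Hellinger distance in this cube is at most $C^j\epsilon_T^4\mathbf 1(j\ge2)$. Since $k\ge n$, the random count $j$ satisfies

$$\mathbb E\{C^j\mathbf 1(j\ge2)\}\le\sum_{i\ge2}\frac{(120Cn/k)^i}{i!}\lesssim(n/k)^2. \tag{14}$$

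Given the locations, the cubes are independent, and squared Hellinger distance is subadditive over them. Apart from the event in (12), its expectation is at most

$$Cn^2\epsilon_T^4/k\lesssim n^2k^{-1-4\beta/d}=o(1).$$

**(v) A finite external sample with no drift.** We may assume $m\le n^{d/\beta}$, since otherwise (i) gives the larger bound. Use Configuration I with $k\asymp ne^\ell$ coarse cubes. Tile their plateaus with fine dyadic cubes of volume $1/k'$, where $k'\ge(n+m)e^\ell$ and $k'\asymp(n+m)e^\ell$.

Given the coarse variables $(U,V,Z)$, give each fine cube its own copy $\varphi'$ of $\varphi$ and an independent draw

$$(U',V',Z')\sim\mathsf G_{V/(2Z)}.$$

This is well defined because $Z\ge1/2$. On the fine cube, put $F=Z'+\varphi'U'/4$ and

$$g=ZF,\qquad f_E=Z',\qquad\nu_0=\nu_E=\epsilon_T\varphi'V'/Z',\qquad\epsilon_T=c_0(k')^{-\beta/d}.$$

Off the plateaus, put $g=Z$, $f_E=1$ and $\nu_0=\nu_E=0$. The drift is exactly zero. The function $\nu_1$ has small $\beta$-norm because $\chi$ is constant on each plateau.

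By (12) and its analogue for fine cubes, two things hold with probability $1-o(1)$. Every coarse cube has fewer than $K$ trial locations, and every fine cube has fewer than $K$ locations from all three samples. Fix such locations.

On a fine cube, the trial mark probabilities are affine in

$$g=ZF,\qquad g\chi=\epsilon_CUF,\qquad g\nu_0=Z\,\epsilon_T\varphi'V'F/Z'.$$

The external mark probabilities are affine in $Z'$ and $\epsilon_T\varphi'V'$.

Suppose the fine cube has $j$ trial locations, and expand the product of all its mark probabilities. Each term has the form $Z^iU^{i'}\Psi(U',V',Z')$ with $i\le j$. Since $\mathsf G_q$ is affine in $q$,

$$\mathbb E(\Psi\mid U,V,Z)=A_0+A_1\frac{V}{2Z},$$

where $A_0$ and $A_1$ depend only on the locations and marks. There are two cases.

- If the term contains no factor $g\nu_0$, then $\Psi$ is a polynomial in $Z'$ of degree less than $K$. By (M1), $A_1=0$.
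- If it contains such a factor, then $i\ge1$, and one power of $Z$ cancels the denominator.

In either case, averaging over the fine variables leaves a polynomial in $Z$ of degree at most $j$.

Now multiply over the fine cubes of one coarse cube, and over its locations off the plateau. The result is a polynomial in $Z$ whose coefficients may depend on $(U,V)$. Its degree is at most the number of *trial* locations in the coarse cube, however many external locations that cube holds. This degree is less than $K$. By (M1), the marks have the same law under $q=1$ and $q=-1$.

It remains to compute $\theta$. Since $\int\varphi=0$, a fine cube contributes

$$\frac{\epsilon_T\epsilon_CI_\varphi}{4k'}\;U\,\frac{U'V'}{Z'}$$

to $\int g\chi\nu_0$. Applying (M2) twice,

$$\mathbb E\Big(U\,\frac{U'V'}{Z'}\Big)=\rho\,\mathbb E\Big(\frac{UV}{2Z}\Big)=\frac{q\rho^2}2 .$$

The plateaus have fixed total volume. Hence $\int g\chi\nu_0$ has mean $c_1q\epsilon_T\epsilon_C\rho^2$ for a constant $c_1>0$. Its standard deviation is $O(\epsilon_T\epsilon_Ck^{-1/2})$, because the coarse cubes are independent.

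By (11), with probability $1-o(1)$ we have $\theta<0$ when $q=1$, and $\theta\ge c\epsilon_T\epsilon_C\rho^2$ when $q=-1$. In the latter case $\|r_1-r_0\|\lesssim\theta/\rho^2$, which is below $n^\kappa\theta$ for large $n$.

Choosing the construction for the largest of the five terms proves (b). ∎

### A.5 Proof of Theorem 3

(a) The hypotheses imply $\beta<d/4$ and $m\ge n^{1+c}$ for some $c>0$. So the algorithm reaches Step 4, and every term of (10) is $O(n^{-1/2-c'})$ for some $c'>0$. By (8) and (9), both remainders and $(\hat B_0+\hat B_1+2c_n)\log n$ are $o_P(n^{-1/2})$.

We next show that $\psi(O;\hat r^{(1)},\hat W_a)-\psi(O;r_a,W_a)\to0$ in mean square. Put $\zeta=\hat r^{(1)}-r_a$. The function $r_E-r_a$ is Lipschitz in $t$ and tends to zero in $L_2$. With Lemma 2(a), this gives $\sup_t\int\mathbb E\zeta(t,x)^2dx\to0$.

Replacing $r_a$ by $\hat r^{(1)}$ changes $\psi(O;r_a,\hat W_a)$ by

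$$(1-\Delta)\zeta(Y,X)\hat W_a(Y-\mid X)-\zeta(0,X)-\int_{(0,Y)}\zeta(s,X)\,\hat W_a(ds\mid X).$$

Here $\zeta$, $\hat W_a$ and $O$ are independent, and $\zeta(1,\cdot)=0$. Censoring before time $1$ has a bounded subdensity. The measure $|d\hat W_a|$ has bounded mass and expectation at most $C\,ds$. So each term tends to zero in mean square.

Replacing $W_a$ by $\hat W_a$ changes $\psi(O;r_a,W_a)$ by $\int\xi(s;r_a)\,d(\hat W_a-W_a)$. This also tends to zero, by Lemma 2(b) applied conditionally on $O$.

It follows that $\tilde\sigma-\sigma$ and $\hat\sigma-\sigma$ are $o_P(1)$. By the conditional Berry–Esseen theorem and $n'/n\to1$,

$$\sqrt n\,(\underline\theta^{\rm ext}-\theta)/\sigma\ \overset d\longrightarrow\ N(-z_\eta,1).$$

All bounds are uniform over the stated class. Since $\underline\theta\ge\underline\theta^{\rm ext}$, part (a) follows.

(b) With $Q$ fixed, a protected test is a randomized level-$\eta$ test based on $n$ i.i.d. pairs of trial patients.

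Consider the paths $\lambda_a=\lambda(1+\epsilon g_a)$ with $\sup_t\|g_a(t,\cdot)\|_\beta<\infty$. They satisfy Assumption 1 for small $|\epsilon|$. Their scores $\sum_a\int g_a\,dM^T_a$ form a linear space. Along such a path, the derivative of $\theta$ is

$$-\iint fSr\lambda\,(g_1-g_0)\,dt\,dx .$$

By (2), this is the covariance of the score with $\psi(O_1;r,W_1)-\psi(O_0;r,W_0)$. The latter is itself one of the scores, because $\alpha>\beta$ makes $W_ar$ a $\beta$-Hölder function of $x$. It is therefore the canonical gradient, and its variance is $\sigma^2$.

Theorem 25.44 of van der Vaart (1998) applies to a functional that vanishes at the base law and is differentiable along a linear tangent space, with canonical gradient of variance $\sigma^2>0$. It states that, along any such path with $\sqrt n\,\theta\to\theta_*>0$, level-$\eta$ tests of $\theta\le0$ have limiting power at most $\Phi(\theta_*/\sigma-z_\eta)$. This is the claim. ∎

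### A.6 Proof of Theorem 4

Use Configuration I with $k$ dyadic cubes, $\epsilon_C=c_0k^{-\alpha/d}$ and $\epsilon_T=c_0k^{-\beta/d}$. On each cube draw an independent uniform sign $V$. Put $U=V$ under the alternative and $U=-V$ under the null. Set

$$g=1+\epsilon_C\varphi U,\qquad\chi=1/g-1,\qquad\nu_0=\epsilon_T\varphi V/g .$$

Then $f\equiv1$, and (11) gives

$$\theta=\frac{\epsilon_T\epsilon_C}4\int\frac{\varphi^2UV}{g}.$$

This is negative under the null. Under the alternative, $\theta\asymp\epsilon_T\epsilon_C$ and $\sup|r_1-r_0|\lesssim\theta$.

Choose $k$ so that $\delta_n\le\theta\lesssim\delta_n$ under the alternative. Then $k/n^{2d/(2\alpha+2\beta+d)}\to\infty$. In particular $k\ge n$ eventually, since $\alpha+\beta<d/2$.

The mark probabilities are affine in $\epsilon_CU$ and $\epsilon_TV$. The two priors differ only on monomials that are odd in both $U$ and $V$. Such monomials require at least two locations in the cube and carry a factor $\epsilon_T\epsilon_C$. As in (iv), the squared Hellinger distance in a cube with $j$ locations is at most $C^j\epsilon_T^2\epsilon_C^2\mathbf 1(j\ge2)$. By (14), the total is

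$$O\big(n^2k^{-1-2(\alpha+\beta)/d}\big)=o(1).$$

The average power under the alternative prior is therefore at most $\eta+o(1)$. ∎
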